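\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\mathbf{w}^*}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
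\newcommand{\eps}{\epsilon}

\title{Robustly Learning a Single Neuron via Shrinking Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Zarifis, Diakonikolas, and Diakonikolas showed that mini-batch SGD on a
convex surrogate learns a single neuron to within a constant factor of the
optimal square loss, under arbitrary label noise and mild margin and tail
conditions. We give a short, self-contained proof with the same assumptions,
approximation factor, iteration count, and batch size. Sharpness of the
surrogate follows from one application of Cauchy--Schwarz. Convergence follows
from one potential, the relative squared distance to a shrinking ball. The
guarantee holds for the last iterate unless the starting point already
satisfies it. This exception is implicit in the original proof, and we show
that it is necessary.
\end{abstract}

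\section{Introduction}

A neuron with activation $\sigma:\R\to\R$ and weight vector $\w\in\R^d$ is the
function $\x\mapsto\sigma(\w\cdot\x)$. Its square loss on a distribution $\D$
of labeled examples is $\loss(\w)=\E_{(\x,y)\sim\D}[(\sigma(\w\cdot\x)-y)^2]$.
We are concerned with making this loss nearly optimal when nothing is assumed
about the labels.

\begin{problem}[Robust Learning of a Neuron]\label{prob}
Let $\opt=\min_{\|\w\|\le W}\loss(\w)$. Given $\eps,W>0$ and independent
samples from $\D$, find $\hat\w$ with $\loss(\hat\w)\le C\,\opt+\eps$, where
$C$ does not depend on $d$, $W$, or $\eps$.
\end{problem}

For clean labels and bounded examples, perceptron-like methods solve the
problem~\cite{KS09,KKKS11}. For arbitrary labels it is hard, under
cryptographic assumptions, unless the distribution of $\x$ is
restricted~\cite{DKMR22}. Constant-factor learners were first obtained for
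log-concave and similarly well-behaved distributions~\cite{DGKKS20,DKTZ22}.
Wang, Zarifis, Diakonikolas, and Diakonikolas~\cite{WZDD23} then showed that a
margin condition and polynomial tails are enough. Their algorithm is mini-batch
SGD on the convex surrogate $\E[\int_0^{\w\cdot\x}(\sigma(r)-y)\,\mathrm dr]$
of~\cite{AHW95}. Their analysis rests on a local error bound, called
\emph{sharpness}, which later work uses as a black box~\cite{LKDD24,CLKD26}.

The algorithm takes a few lines to state, while its analysis passes through a
long chain of intermediate estimates. This leads us to ask:
\begin{center}
\emph{Which of these estimates does the constant-factor guarantee require?}
\end{center}
We show that two short lemmas suffice: the noise-free step is a local
contraction, and the sampled gradient has small bias and variance.

\subsection{Overview of Results}\label{sec:overview}

Theorem~\ref{thm:main} is the Main Algorithmic Result of
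\cite[Section~3.2]{WZDD23}, with explicit constants and a wider range of step
sizes. Its proof uses no outside results beyond elementary inequalities. It has
the following consequence.

\begin{theorem}[Main Algorithmic Result, Informal]\label{thm:informal}
Suppose that Assumptions~\ref{as:act}--\ref{as:conc} hold with constant
parameters and that $W=O(1)$. Then Problem~\ref{prob} can be solved with
$C=O(1)$ and probability at least $2/3$, using $n$ samples and $O(nd)$ time.
For subexponential tails, $n=d\,\mathrm{polylog}(1/\eps)$. For tails of order
$r^{-k}$ with $k>4$, $n=\widetilde O(d\,\eps^{-2/(k-4)})$.
\end{theorem}

Two points in the formal statement of~\cite{WZDD23} need care.

\medskip\noindent\textbf{The Returned Iterate.}
The statement refers to the iterate $\w^{(T)}$, and its proof takes $T$ to be
the \emph{first} time at which the iterate is close to the optimum. We prove
more: either $\w^{(0)}=\zero$ is already accurate, or the iterate at the
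prescribed time $T$ is. The first alternative cannot be dropped, because the
unconditional claim for a prescribed $T$ is false (Appendix~\ref{app:example}).
A test on a constant number of extra samples chooses between the two vectors
(Appendix~\ref{app:select}).

\medskip\noindent\textbf{The Additive Error.}
The proof in~\cite{WZDD23} arrives at $C(\opt+\eps)$, which becomes
$C\,\opt+\eps$ after rescaling $\eps$. We also obtain $C(\opt+\eps)$ for every
$\eps$. Once $\eps/W^2$ is below a constant, we obtain $C\,\opt+\eps$ with no
rescaling.

\subsection{Technical Contributions}

Like~\cite{WZDD23}, we split the gradient into a noise-free part and a part due
to the labels, and we use sharpness of the former. We depart from that proof in
two places.

\medskip\noindent\textbf{Sharpness without Cases.}
The original argument divides the margin event into three regions using a
cutoff, estimates each region separately, and then tunes the cutoff. We use one
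pointwise lower bound on the whole event. Cauchy--Schwarz compares it with the
second moment in the margin condition.

\medskip\noindent\textbf{A Shrinking Ball.}
The noisy surrogate is known to be sharp only at points that are neither too
far from the optimum $\ws$ nor too close to it. The original proof establishes
sharpness on this nonconvex region and derives four high-probability estimates
for empirical gradients. It then tracks the iterates by induction and a union
bound, until they first come too close to $\ws$.

We follow instead a deterministic sequence of balls centered at $\ws$, whose
radii decrease geometrically from $\|\ws\|$ to the noise level. The potential is
the squared distance from the iterate to the current ball, divided by the
squared radius. The radii absorb the bias, so the mean step does not increase
the potential. Sampling adds only the relative variance, which is $O(1/T)$ per
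step. Summing over the steps gives localization, linear convergence, and
accuracy of the last iterate together. No gradient estimate has to be accurate
with high probability.

\medskip
The tools are classical. The Cauchy--Schwarz step is a moment comparison of
Paley--Zygmund type, and the summation is Kushner's finite-time stability
argument~\cite{Kus67}. Appendix~\ref{app:related} gives further credits and
comparisons.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the Euclidean distance
from a point to a set, and $\one$ for indicators. Logarithms are natural. We
assume $\opt<\infty$, since otherwise there is nothing to prove.

\section{Landscape of the Noise-Free Surrogate}

\subsection{Activations and Distributional Assumptions}

The following three assumptions are those of~\cite{WZDD23}. They are in force
throughout.

\begin{assumption}[Activation]\label{as:act}
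For some $\alpha\ge1$ and $\beta\in(0,1)$, the function $\sigma$ is
non-decreasing and $\alpha$-Lipschitz, has slope at least $\beta$ on
$[0,\infty)$, and satisfies $\sigma(0)=0$.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For some $\gamma,\lambda\in(0,1]$ and some $\ws$ with $\|\ws\|\le W$ and
$\loss(\ws)=\opt$, the event $A=\{\ws\cdot\x\ge\gamma\|\ws\|\}$ satisfies
$\E[\x\x^\top\one_A]\succeq\lambda\mathbf I$.
\end{assumption}

\begin{assumption}[Concentration]\label{as:conc}
For some $B\ge1$ and $\rho\in(0,1]$, we have
$\Pr[|\bu\cdot\x|\ge r]\le Br^{-4-\rho}$ whenever $\|\bu\|\le1$ and $r\ge1$.
\end{assumption}

Fix this $\ws$, and put $R=\|\ws\|$ and $K=5B/\rho\ge5$. Integrating the tail
gives, for $\|\bu\|\le1$,
\begin{equation}\label{eq:moment}
\E[\max\{1,|\bu\cdot\x|\}^4]\le 1+\int_1^\infty 4Br^{-1-\rho}\,\mathrm dr\le K .
\end{equation}
In particular, the second and fourth moments of $\bu\cdot\x$ are at most $K$.
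Define
\[
\Delta_\w=\sigma(\w\cdot\x)-\sigma(\ws\cdot\x),\qquad \F(\w)=\E[\Delta_\w\,\x].
\]
Thus $\F$ is the gradient of the surrogate when the labels are
$\sigma(\ws\cdot\x)$. As $\sigma$ is $\alpha$-Lipschitz,
\begin{equation}\label{eq:loss}
\loss(\w)\le2\,\opt+2\E[\Delta_\w^2]\le2\,\opt+2\alpha^2K\|\w-\ws\|^2 .
\end{equation}

\subsection{Sharpness from Cauchy--Schwarz}

\begin{lemma}[Sharpness and Contraction]\label{lem:sharp}
Let $0<\mu\le\beta\gamma\lambda^2/(3K)$ and $0<\eta\le1/(\alpha K)$. If
$\bv=\w-\ws$ has $\|\bv\|\le3R$, then
\[
\F(\w)\cdot\bv\ge\mu\|\bv\|^2
\qquad\text{and}\qquad
\|\bv-\eta\F(\w)\|\le(1-\eta\mu/2)\|\bv\| .
\]
\end{lemma}

\begin{proof}
Assume $\bv\ne\zero$ and let $z=|\bv\cdot\x|/\|\bv\|$. By monotonicity,
$\Delta_\w\,(\bv\cdot\x)\ge0$. On $A$, the slope of $\sigma$ is at least
$\beta$ within distance $\gamma R$ of $\ws\cdot\x$, so
\[
|\Delta_\w|\ge\beta\min\{|\bv\cdot\x|,\gamma R\}
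\ge\tfrac{\beta\gamma}{3}\|\bv\|\min\{z,1\}.
\]
Hence $\F(\w)\cdot\bv\ge\frac{\beta\gamma}3\|\bv\|^2\,\E[z\min\{z,1\}\one_A]$.
Since $\min\{z,1\}\max\{z,1\}=z$, the margin condition, Cauchy--Schwarz,
and~\eqref{eq:moment} give
\[
\lambda^2\le\E[z^2\one_A]^2
\le\E[z\min\{z,1\}\one_A]\;\E[z^2\max\{z,1\}]
\le K\,\E[z\min\{z,1\}\one_A].
\]
This proves the first claim. For the second, Cauchy--Schwarz and
$\Delta_\w^2\le\alpha\Delta_\w\,(\bv\cdot\x)$ give
\[
\|\F(\w)\|^2=\max_{\|\bu\|=1}\E[\Delta_\w\,(\bu\cdot\x)]^2
\le K\,\E[\Delta_\w^2]\le\alpha K\,\F(\w)\cdot\bv .
\]
Therefore $\|\bv-\eta\F(\w)\|^2\le\|\bv\|^2-\eta\F(\w)\cdot\bv
\le(1-\eta\mu)\|\bv\|^2\le(1-\eta\mu/2)^2\|\bv\|^2$.
\end{proof}

\section{Efficient Constant-Factor Approximation}

\subsection{The Algorithm and Its Guarantee}

Algorithm~\ref{alg} is the algorithm of~\cite{WZDD23}. It replaces each label
$y$ by $\bar y$, the point of $[-M,M]$ nearest to $y$.

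\begin{algorithm}[ht]
\caption{Mini-Batch SGD with Truncated Labels}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} iteration count $T$, batch size $N$, step size $\eta$,
truncation level $M$.
\STATE $\w^{(0)}\gets\zero$.
\FOR{$t=0,\dots,T-1$}
\STATE Take fresh independent samples $(\x(j),y(j))$, $j=1,\dots,N$, from $\D$.
\STATE $\g^{(t)}\gets\frac1N\sum_{j=1}^N
\big(\sigma(\w^{(t)}\cdot\x(j))-\bar y(j)\big)\x(j)$.
\STATE $\w^{(t+1)}\gets\w^{(t)}-\eta\g^{(t)}$.
\ENDFOR
\STATE \textbf{Output:} $\w^{(T)}$.
\end{algorithmic}
\end{algorithm}

The parameters depend on the tail moments
$H_k(r)=\sup_{\|\bu\|\le1}\E[|\bu\cdot\x|^k\one\{|\bu\cdot\x|>r\}]$. Choose
$M\ge0$ and $r_\eps\ge1$ so that\footnote{In~\cite{WZDD23}, $H_k$ is defined
with a weak inequality, which can only increase it. With the strict inequality,
monotone convergence shows that their choice
$M=\alpha WH_2^{-1}(\eps/(4\alpha^2W^2))$ satisfies~\eqref{eq:params} even
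when the distribution has atoms.}
\begin{equation}\label{eq:params}
\tau:=H_2\Big(\frac M{\alpha W}\Big)\le\frac\eps{4\alpha^2W^2},
\qquad H_4(r_\eps)\le\eps .
\end{equation}

\begin{theorem}[Main Algorithmic Result]\label{thm:main}
Let $\eps,W>0$, $\delta\in(0,1)$, and $0<\mu\le\beta\gamma\lambda^2/(3K)$.
Suppose that Assumptions~\ref{as:act}--\ref{as:conc} and~\eqref{eq:params}
hold. Run Algorithm~\ref{alg} with
\[
0<\eta\le\frac1{\alpha K},\qquad
T\ge\frac1{\eta\mu}\log\frac{64\alpha^2KW^2}{\eps},\qquad
N\ge\frac{1800\,\eta^2\alpha^2K}{\lambda\delta}\;dT\,(r_\eps^2+M^2).
\]
Let $C=258(\alpha K/\mu)^2$. If $\eps\le\mu^2W^2/(128K)$, then either
$\loss(\w^{(0)})\le C\,\opt+\eps$, or with probability at least $1-\delta$,
\[
\loss(\w^{(T)})\le C\,\opt+\eps .
\]
For every $\eps>0$, the same holds with $C(\opt+\eps)$ in place of
$C\,\opt+\eps$.
\end{theorem}

To recover the parameters of~\cite{WZDD23}, take $\delta=1/3$, let $\mu$ be a
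small constant multiple of $\lambda^2\gamma\beta\rho/B$, and use their step
size $\eta=\mu\rho^2/(32\alpha^2B^2)\le\mu/(\alpha K)^2$. The fraction in the
bound on $N$ is then at most $600/K^5<1$. So the theorem applies with
\[
C=O\Big(\frac{B^2\alpha^2}{\rho^2\mu^2}\Big),\qquad
T=\widetilde\Theta\Big(\frac{B^2\alpha^2}{\rho^2\mu^2}\log\frac W\eps\Big),
\qquad N\ge dT(r_\eps^2+\alpha^2M^2).
\]

\subsection{Bias and Variance of the Gradient}

Let $e=\sigma(\ws\cdot\x)-\bar y$. The batch gradient $\g$ at a fixed point
$\w$ is an average of $N$ independent copies of $(\Delta_\w+e)\x$, so
$\E\g=\F(\w)+\E[e\x]$.

\begin{lemma}[Bias and Variance]\label{lem:noise}
Let $Q=r_\eps^2+(M+\alpha W)^2$. Under~\eqref{eq:params},
\[
\|\E[e\x]\|\le\sqrt{K\,\opt}+\sqrt{\tau\eps},\qquad
\E\|\g-\E\g\|^2\le\frac{2d}N\Big(\alpha^2K\|\w-\ws\|^2+2Q(\opt+\eps)\Big).
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\bu$. Let $z=|\bu\cdot\x|$, $z_*=|\ws\cdot\x|/W$, and
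$Z=\max\{z,z_*\}$, so that $\E[Z^k\one\{Z>r\}]\le2H_k(r)$ for all $r$. We have
$|\sigma(\ws\cdot\x)|\le\alpha Wz_*$. Truncation is $1$-Lipschitz, and it
changes $\sigma(\ws\cdot\x)$ only if $\alpha Wz_*>M$. Therefore
\[
|e|\le|\sigma(\ws\cdot\x)-y|+\alpha Wz_*\one\{z_*>M/(\alpha W)\}.
\]
It follows that
$\E[|e|z]\le\sqrt{K\,\opt}+2\alpha W\tau\le\sqrt{K\,\opt}+\sqrt{\tau\eps}$,
which proves the first claim. It also follows that
$\E[e^2]\le2\,\opt+2\alpha^2W^2\tau\le2(\opt+\eps)$.

When $z>r_\eps$ we have $Z\ge1$, so $|e|\le M+\alpha Wz_*\le(M+\alpha W)Z$.
Thus
\[
\E[e^2z^2]\le r_\eps^2\,\E[e^2]+2(M+\alpha W)^2H_4(r_\eps)\le2Q(\opt+\eps).
\]
Also $\E[\Delta_\w^2z^2]\le\alpha^2K\|\w-\ws\|^2$, by Cauchy--Schwarz
and~\eqref{eq:moment}. Sum both bounds over the $d$ coordinate directions
$\bu$, and use $\E\|\g-\E\g\|^2\le\frac2N\E[(\Delta_\w^2+e^2)\|\x\|^2]$.
\end{proof}

\subsection{Fast Rates via Shrinking Balls}

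\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The noise level.} Define $s>0$ by
\[
s^2=\frac{8(K\,\opt+\tau\eps)}{\mu^2}+\frac\eps{64\alpha^2K}.
\]
By~\eqref{eq:loss}, every $\w$ with $\|\w-\ws\|\le4s$ satisfies
\[
\loss(\w)\le C\,\opt+\Big(\frac12+\frac{256\alpha^2K\tau}{\mu^2}\Big)\eps .
\]
The coefficient of $\eps$ is at most $C$, because $\tau\le K$. It is at most
$1$ when $\eps\le\mu^2W^2/(128K)$, by~\eqref{eq:params}. If $R\le s$, then
$\w^{(0)}=\zero$ is such a vector. So assume $s<R$. We show that
$\|\w^{(T)}-\ws\|\le4s$ with probability at least $1-\delta$.

We first put Lemma~\ref{lem:noise} in terms of $s$. From
$W^2>s^2\ge8\tau\eps/\mu^2\ge32W^2\tau^2/\mu^2$ we get
$\tau\le\mu\le\lambda/2$. For a unit vector $\bu$ we have
$\lambda\le\E[(\bu\cdot\x)^2]\le M^2/(\alpha W)^2+\tau$. Hence
$\alpha^2W^2\le2M^2/\lambda$, and $1\le Q\le6(r_\eps^2+M^2)/\lambda$. Also
$\opt+\eps\le64\alpha^2Ks^2$. So whenever $r\ge s$ and $\|\w-\ws\|\le2r$, the
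lemma and the choice of $N$ give
\begin{equation}\label{eq:bv}
\|\E[e\x]\|\le\frac{\mu s}2,\qquad
\eta^2\,\E\|\g-\E\g\|^2\le\frac{264\,\eta^2\alpha^2KdQ}{N}\,r^2
\le\frac{0.9\,\delta}T\,r^2 .
\end{equation}

\medskip\noindent\textbf{The potential.} Let $q=\eta\mu/2\le0.01$, and define
\[
R_0=R,\qquad R_{t+1}=(1-q)R_t+qs .
\]
Then $R_t=s+(1-q)^t(R-s)\in[s,R]$, and $R_T\le s+\exp(-qT)W\le2s$ by the
choice of $T$. Let $\ball_t$ be the closed ball of radius $R_t$ centered at
$\ws$, and set
\[
X_t=\dist(\w^{(t)},\ball_t)^2/R_t^2 .
\]
We have $X_0=0$, and $X_t\le1$ exactly when $\|\w^{(t)}-\ws\|\le2R_t$. It
therefore suffices to prove that $\Pr[X_T>1]\le\delta$.

\medskip\noindent\textbf{One step.} Condition on $\w^{(t)}$, and suppose that
$X_t\le1$. The mean of $\w^{(t+1)}$ is
$\m=\w^{(t)}-\eta\F(\w^{(t)})-\eta\E[e\x]$. By Lemma~\ref{lem:sharp}
and~\eqref{eq:bv},
\[
\|\m-\ws\|\le(1-q)\|\w^{(t)}-\ws\|+qs .
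\]
Subtracting the recursion for $R_{t+1}$ cancels the bias term $qs$ and leaves
\[
\dist(\m,\ball_{t+1})\le(1-q)\dist(\w^{(t)},\ball_t)\le R_{t+1}\sqrt{X_t}.
\]
Let $\bp$ be the point of $\ball_{t+1}$ nearest to $\m$. Using~\eqref{eq:bv}
with $r=R_t$, and $R_{t+1}\ge0.99R_t$, we obtain
\[
\E[X_{t+1}\mid\w^{(t)}]
\le\frac{\E\|\w^{(t+1)}-\bp\|^2}{R_{t+1}^2}
=\frac{\|\m-\bp\|^2+\eta^2\,\E\|\g^{(t)}-\E\g^{(t)}\|^2}{R_{t+1}^2}
\le X_t+\frac\delta T .
\]

\medskip\noindent\textbf{Summation.} We have shown that
\[
\E\big[\min\{X_{t+1},1\}\mid\w^{(t)}\big]\le\min\{X_t,1\}+\delta/T
\]
when $X_t\le1$. The same inequality is trivial when $X_t>1$. Taking
expectations and summing over $t$ gives
$\Pr[X_T>1]\le\E[\min\{X_T,1\}]\le\delta$.
\end{proof}

The proof also covers the variant in~\cite{WZDD23} that projects onto
$\{\|\w\|\le W\}$ after each step. The projection does not increase the
distance to $\ws$, so it does not increase $X_{t+1}$.

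\section{Conclusion}

We derived the guarantee of~\cite{WZDD23} from a local contraction, a
bias--variance estimate, and one potential. The argument works for every step
size up to $1/(\alpha K)$. The largest step size reduces the factor multiplying
the logarithm in $T$ from order $(\alpha K/\mu)^2$ to $\alpha K/\mu$, while a
small enough step size permits batches of one sample. It would be interesting
to know whether the same potential shortens the primal--dual analyses
of~\cite{LKDD24,CLKD26}, which also rely on local sharpness.

\appendix
\section*{Appendix}

\paragraph{Organization.}
The proof of Theorem~\ref{thm:main} does not depend on the appendix.
Appendix~\ref{app:select} shows how to choose between $\zero$ and $\w^{(T)}$
and deduces Theorem~\ref{thm:informal}. Appendix~\ref{app:example} shows that
$\w^{(T)}$ alone can fail. Appendix~\ref{app:related} discusses related work.

\section{Choosing the Output}\label{app:select}

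The idea of testing the output against the zero vector appears
in~\cite{LKDD24}. We add a norm penalty, which makes the number of test samples
independent of $d$ and $\eps$.

\begin{proposition}\label{prop:select}
Fix $\w\in\R^d$ and let $c=\beta\sqrt\lambda/4$. Let $\widehat\loss$ be the
empirical square loss on at least $30\alpha^4K/c^4$ fresh samples. Let $\hat\w$
minimize $S(\bu)=\widehat\loss(\bu)^{1/2}+c\|\bu\|$ over $\bu\in\{\zero,\w\}$.
Then, with probability at least $9/10$,
\[
\loss(\hat\w)=O(\opt+\alpha^2Ka^2),\qquad\text{where }a=\min\{R,\|\w-\ws\|\}.
\]
\end{proposition}

\begin{proof}
Let $D(\bu)=\E[\Delta_\bu^2]^{1/2}\le\alpha\sqrt K\|\bu-\ws\|$, and let
$\widehat D(\bu)$ be its empirical version. The margin condition gives
$D(\zero)\ge\beta\sqrt\lambda R=4cR$.

Since $\E[\Delta_\bu^4]\le\alpha^4K\|\bu-\ws\|^4$, Chebyshev's inequality shows
that each of the two candidates satisfies
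\[
|\widehat D(\bu)-D(\bu)|^2\le|\widehat D(\bu)^2-D(\bu)^2|\le c^2\|\bu-\ws\|^2
\]
except with probability $1/30$. By Markov's inequality,
$\widehat\loss(\ws)^{1/2}\le\nu:=\sqrt{30\,\opt}$ except with probability
$1/30$. On these three events, the triangle inequality gives, for both
candidates,
\[
D(\bu)-cR-\nu\le S(\bu)\le D(\bu)+2c\|\bu-\ws\|+cR+\nu .
\]
Let $\bu$ be a candidate at distance $a$ from $\ws$. If $\hat\w=\bu$,
then~\eqref{eq:loss} finishes the proof. Otherwise one of $\hat\w$ and $\bu$ is
$\zero$, and $S(\hat\w)\le S(\bu)$ yields
\[
D(\hat\w)\le2\alpha\sqrt K\,a+2cR+2\nu .
\]
If $\bu=\zero$, then $R=a$. If $\hat\w=\zero$, then $2cR\le D(\hat\w)/2$. In
both cases $D(\hat\w)\le4\alpha\sqrt K\,a+4\nu$. Finally,
$\loss(\hat\w)\le2\,\opt+2D(\hat\w)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:informal}]
Run Algorithm~\ref{alg} with $\delta=1/5$ and $\eta=1/(\alpha K)$, and apply
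Proposition~\ref{prop:select} to $\w=\w^{(T)}$. The proof of
Theorem~\ref{thm:main} shows that $a\le4s$ with probability at least $4/5$. So
$\loss(\hat\w)=O(C)(\opt+\eps)$ with probability at least $7/10$. Dividing
$\eps$ by a constant gives the required error.

The number of samples is $NT+O(1)=O(d(r_\eps^2+M^2)\log^2(1/\eps))$, and each
is processed in time $O(d)$. For subexponential tails, \eqref{eq:params} holds
with $M,r_\eps=O(\log(1/\eps))$. For tails of order $r^{-k}$, integration gives
$H_2(r)=O(r^{2-k})$ and $H_4(r)=O(r^{4-k})$. Then \eqref{eq:params} holds with
$M=O(\eps^{-1/(k-2)})$ and $r_\eps=O(\eps^{-1/(k-4)})$.
\end{proof}

\section{The Last Iterate Alone Does Not Suffice}\label{app:example}

When $\zero$ is already accurate, the iterates can drift away from it.

\begin{proposition}
Let $d=W=1$ and $\sigma(t)=\max\{t,0\}$. Let $\eta\in(0,1]$, and suppose that
$\Lambda=\eta T$ satisfies $1\le\Lambda\le\eps^{-1/2}$. There is a distribution
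satisfying Assumptions~\ref{as:act}--\ref{as:conc}, with
$\alpha=\gamma=\lambda=B=\rho=1$ and $\beta=1/2$, for which the following
holds. For every $N$ and every $M$ allowed by~\eqref{eq:params}, with
probability at least $9/10$,
\[
\loss(\w^{(T)})\ge\frac\Lambda{320}(\opt+\eps).
\]
\end{proposition}

\begin{proof}
Let $(x,y)=(-1,0)$ with probability $p=1/(40\Lambda)$, and let
$(x,y)=(1,-\sqrt\eps)$ otherwise. Then $w^*=0$ and $\opt\le\eps$, and the
assumptions hold. Condition~\eqref{eq:params} forces $M\ge1$, so truncation
changes no label.

Write $w^{(t)}=-\sqrt\eps\,a_t$, and let $p_t$ be the fraction of batch $t$
with $x=-1$. While $a_t\ge0$, the update is
\[
a_{t+1}=(1-\eta p_t)a_t+\eta(1-p_t)=a_t+\eta-\eta p_t(1+a_t).
\]
By induction, $0\le a_t\le\eta t\le\Lambda$ for $t\le T$. Hence
$a_T\ge\Lambda-2\Lambda\eta\sum_{t<T}p_t$. The variable $\eta\sum_{t<T}p_t$ has
mean $1/40$, so it is at most $1/4$ with probability at least $9/10$. In that
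case $a_T\ge\Lambda/2$, and
$\loss(w^{(T)})\ge p\,\eps\,a_T^2\ge\Lambda\eps/160$.
\end{proof}

With the step size and iteration count of~\cite{WZDD23}, $\Lambda$ has order
$\log(1/\eps)$, so the ratio is unbounded as $\eps\to0$. All iterates lie in
$[-1,1]$, so projection does not help. The example is consistent with the proof
in~\cite{WZDD23}, which stops at time $0$ on this instance.

\section{Additional Comparison to Prior Work}\label{app:related}

\paragraph{Comparison with \cite{WZDD23}.}
The assumptions, the algorithm, the noise-free surrogate, and the sharpness
inequality in Lemma~\ref{lem:sharp} are theirs. So is the observation that the
variance scales with $\|\w-\ws\|^2+\opt+\eps$. Lemma~\ref{lem:noise} condenses
their truncation and variance computations, including the cut at $r_\eps$. Our
contributions are the proof of sharpness, the shrinking-ball analysis, and the
treatment of the last iterate.

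\paragraph{Comparison with Other Analyses of SGD.}
The inequality $\Delta_\w^2\le\alpha\Delta_\w\,(\bv\cdot\x)$ in
Lemma~\ref{lem:sharp} is the one behind Isotron and
GLM-tron~\cite{KS09,KKKS11}. Arguments that keep SGD in a region where a local
growth condition holds are common; see, for example, \cite{KL22,AL23}. In
particular, \cite{KL22} applies stochastic stability to the squared distance
from a fixed set of minimizers. We use a moving set that absorbs the bias, and
we normalize by its radius.

\paragraph{Additional Related Work.}
We know of no other proof of the theorem of~\cite{WZDD23} in its full
generality. The analysis of GLM-tron in~\cite{WZC23} treats the ReLU under
symmetry and hypercontractivity conditions. The distributionally robust
learners of~\cite{LKDD24,CLKD26} quote the sharpness and truncation lemmas
of~\cite{WZDD23}, assume subexponential tails, and use on the order of
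$d/\eps^2$ samples. The results of~\cite{ZWDD24,ZWDD25} allow unknown or more
general activations, and they require well-behaved or Gaussian marginals,
respectively.

\end{document}
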